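# Score Distribution and Optimal Tuning in Large Dimensional Multi-task Semi-Supervised Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Léger and Couillet described the scores of a multi-task semi-supervised classifier for a fixed number of two-class tasks with identity covariance, and chose the coupling between tasks heuristically. We obtain the joint law of the scores, with a convergence rate, for arbitrary bounded covariances, any number of classes and up to $n^{1-\tau}$ tasks. The law is not Gaussian in general, even under the original assumptions. For isotropic Gaussian classes, we then optimize all the hyperparameters in closed form. One choice is optimal for every task at once, and it strictly improves on every tuning of the original algorithm. For balanced classes, this choice, given 20% more unlabeled data, is at least as accurate as the Bayes classifier.

## I. Introduction

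A classifier defined by a quadratic program is cheap to run, and one may hope to know its performance before running it. Léger and Couillet [1] proposed such a classifier for several related tasks with missing or uncertain labels. Their main theorem states that the score of an unlabeled sample is asymptotically Gaussian, and they use it to optimize the label values. Identity covariances are assumed throughout. The coupling matrix is set by a rule supported by simulations, the regularization is found by grid search, and closeness to the Bayes risk is observed numerically.

This article extends that theorem and settles the tuning problem. Specifically, we:

- find the law of the scores for general covariances, sample-dependent regularization and a growing number of tasks, correcting the Gaussian claim of [1] (Theorem 4);
- give the optimal coupling, regularization and labels explicitly, and prove that the resulting program is convex (Theorems 8 and 10);
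- bound the distance to the Bayes risk by a universal factor $6/5$ in the amount of unlabeled data (Proposition 9).

Centered graph regularization is due to Mai and Couillet [2], who treat one Gaussian task with general covariances and clamped labels. Label optimization comes from [3]. The Bayes risk was determined for one task in [4]. It was derived for several tasks in [5], under a replica symmetry assumption, and for uncertain labels in [6]. The map $\Phi$ below appears in [5], as does our coupling matrix in the fully supervised case. Our fixed point equation has the form of a state evolution with linear denoisers [7].

Non-Gaussian scores are known in supervised single-task learning [8]. In particular, [9] obtains a data projection plus an independent Gaussian, assuming that the minimizer is asymptotically Gaussian. Here the required central limit theorem is proved. We use the leave-one-out method [10] and deterministic equivalents as in [11], under a condition on quadratic forms of the kind used in [12].

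Section II sets up the model and Section III states the results. Section IV covers uncertain labels, and Section V discusses limitations. Proofs are in the appendices.

We write $D_x$ for the diagonal matrix with diagonal $x$, $\odot$ for the entrywise product, $\mathbf e_j$ for a basis vector and $\mathcal Q$ for the standard Gaussian tail function. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Inequalities between vectors are entrywise.

## II. Model and assumptions

The samples $x_i=\mu_i+z_i\in\mathbb R^p$, $1\le i\le n$, are divided into tasks $I_1,\dots,I_T$. Sample $i$ belongs to task $t(i)$. Put $n^t=|I_t|$, $r_t=n^t/p$ and $N=\min_t n^t$.

Let $P$ be the $n\times n$ projector that subtracts the mean within each task, and let $\mathring x_i$ be the columns of $[x_1,\dots,x_n]P$. Only these centered vectors are used, so we may suppose $\sum_{i\in I_t}\mu_i=0$. Below, $L\ge1$ and $L_1,L_2,\dots$ are constants.

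**Assumption 1 (Data distribution).** The $\mu_i$ are deterministic, with $\|\mu_i\|\le L$. The $z_i$ are independent and centered, with covariances $\|\Sigma_i\|\le L$. For every $k$ and every deterministic matrix $B$,
$$\|z_i^\top Bz_i-\operatorname{tr}B\Sigma_i\|_{L^k}\le L_k\|B\|_F .$$

The concentrated vectors of [1] satisfy this bound, by the Hanson–Wright inequality of [13].

**Assumption 2 (Growth rate).** $p/L\le n\le Lp$ and $N\ge n^{1/L}$.

The hyperparameters are a symmetric $T\times T$ matrix $\Lambda$, labels $y\in\mathbb R^n$ and weights $a_i\ge0$. The scores solve
$$\min_f\ \sum_i\frac{(f_i-y_i)^2}{a_i}-f^\top Wf,\qquad W_{ij}=\frac{\Lambda_{t(i)t(j)}}p\langle\mathring x_i,\mathring x_j\rangle, \tag{1}$$
where $a_i=0$ imposes $f_i=y_i$. When (1) is strictly convex, $f=(I-D_aW)^{-1}y$. The algorithm of [1], with certain or uncertain labels, is the case $a_i\equiv1$, $\Lambda=\tilde\Lambda/T$. As in [1] we work where the program is convex, and we make this quantitative.

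**Assumption 3 (Hyperparameters).** The triple $(\Lambda,a,y)$ is deterministic. The numbers $a_i$, $|y_i|$ and the diagonal entries of $|\Lambda|=(\Lambda^2)^{1/2}$ are at most $L$. For every $k$,
$$\mathbb P\big(\lambda_{\max}(D_a^{1/2}WD_a^{1/2})>1-1/L\big)\le L_kn^{-k}.$$

The matrix $\Lambda$ may be indefinite.

## III. Main results

Let $C_i=\mathbf e_{t(i)}\mathbf e_{t(i)}^\top\otimes\Sigma_i/p$ and $\boldsymbol\Lambda=\Lambda\otimes I_p$. Consider the following equations in $\delta\in\mathbb R^n$:
$$\delta_i=\operatorname{tr}C_i\mathcal A,\qquad \mathcal A=\Big(I-\boldsymbol\Lambda\sum_jb_jC_j\Big)^{-1}\boldsymbol\Lambda,\qquad b_i=\frac{a_i}{1-a_i\delta_i}. \tag{2}$$
Put $K_{ij}=\operatorname{tr}(C_i\mathcal AC_j\mathcal A)\ge0$. A solution is *stable* if $a_i\delta_i<1$ for all $i$ and $\|D_bKD_b\|<1$. Writing $\mathcal A^{tt'}$ for the $p\times p$ blocks of $\mathcal A$, define
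$$\bar W_{ij}=\tfrac1p\mu_i^\top\mathcal A^{t(i)t(j)}\mu_j+(PD_\delta P)_{ij},\qquad m=(I-D_a\bar W)^{-1}y,\qquad \bar w^t=\tfrac1p\sum_j\mathcal A^{t\,t(j)}\mu_jm_j .$$
Finally, let $(s_i^2)$ solve the linear system
$$s_i^2=\sum_jK_{ij}\Big[(Pm)_j^2+b_j^2\big(\langle\bar w^{t(j)},\Sigma_j\bar w^{t(j)}\rangle+s_j^2\big)\Big]. \tag{3}$$

**Theorem 4.** *Under Assumptions 1–3 and for $n$ large, (2) has exactly one stable solution, and $m$ and $s_i\ge0$ are uniquely defined. Let*
$$f_i^\circ=m_i+b_i\big(\langle\bar w^{t(i)},z_i\rangle+s_i\xi_i\big),$$
*where the $\xi_i$ are standard Gaussians, independent of each other and of the data. For every $\tau>0$, all distinct $i_1,\dots,i_k$, and every $\psi:\mathbb R^k\to\mathbb R$ whose derivatives of orders one to three are bounded by $1$,*
$$\big|\mathbb E\psi(f_{i_1},\dots,f_{i_k})-\mathbb E\psi(f^\circ_{i_1},\dots,f^\circ_{i_k})\big|\le C\,\frac{n^\tau}{\sqrt N}.$$
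*The constant depends only on $k$, $\tau$ and the constants in the assumptions. In particular, it does not depend on $T$.*

In the regime of [1], the bound is $O(n^{-1/2+\tau})$. The case $k=2$ shows that empirical distributions of scores also concentrate.

Consider now two classes per task, with proportions $\rho_1^t,\rho_2^t$, and let $\Sigma_i=I_p$. Then $\mu_i=v_i\mu^t$, where $v_i=-\sqrt{\rho_2^t/\rho_1^t}$ in class 1 and $v_i=\sqrt{\rho_1^t/\rho_2^t}$ in class 2. Thus $v$ has mean zero and mean square one in each task. Put $M_{tt'}=\langle\mu^t,\mu^{t'}\rangle$.

Equation (2) reduces to $\mathcal A=R\otimes I_p$, with $R=(I-\Lambda D_d)^{-1}\Lambda$, $d_t=\frac1p\sum_{I_t}b_i$ and $\delta_i=R_{t(i)t(i)}$. Let $c_t$ be the mean of $m$ on $I_t$, and put $\bar g=Pm$ and $\sigma_t^2=\|\bar w^t\|^2+s_i^2$ for $i\in I_t$. Substitution gives
$$\bar g_i=\frac{y_i-c_t}{1-a_iR_{tt}}+b_i\beta_tv_i,\qquad \beta=(R\odot M)e,\qquad e_t=\frac1p\sum_{i\in I_t}v_i\bar g_i, \tag{4}$$
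$$\sigma_t^2=\big(R(D_eMD_e+D_\nu)R\big)_{tt},\qquad \nu_t=\frac1p\sum_{i\in I_t}(\bar g_i^2+b_i^2\sigma_t^2). \tag{5}$$
For Gaussian data, $f_i^\circ\sim\mathcal N(c_t+\bar g_i,\,b_i^2\sigma_t^2)$.

**Remark 5.** Concentration and identity covariance do not imply a Gaussian limit. Take one balanced task with $\mu^1=\mathbf e_1$, $a_i\equiv1$ and a small constant $\Lambda>0$. Put $y_i=v_i$ on half of each class and $y_i=0$ elsewhere. Let $z_i$ have independent coordinates, the first uniform on $[-\sqrt3,\sqrt3]$ and the others standard Gaussian. This is a Lipschitz image of a Gaussian vector, so the assumptions of [1] hold. By (4), $\bar w^1$ is a multiple of $\mathbf e_1$ whose coefficient has a nonzero limit. The limiting score is a uniform variable plus an independent Gaussian. Its characteristic function has zeros, so it is not Gaussian.

We next minimize the classification error over all hyperparameters.

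**Assumption 6 (Isotropic Gaussian classes).** In the two-class model above, $z_i\sim\mathcal N(0,I_p)$ and $T$ is fixed. The matrix $M$ converges, and $r_t$, $\rho_j^t$ and $M_{tt}$ have positive limits.

**Definition 7.** A *target* is a task whose unlabeled set contains order $n$ samples of each class. Its error $\epsilon^t$ is the average of the two class-conditional error probabilities on that set, for the best deterministic threshold and orientation. A tuning is *nondegenerate* on the target if $b_i\sigma_t$ stays bounded away from zero on that set.

For $\gamma\in[0,\infty)^T$, define
$$R(\gamma)=(I+MD_\gamma)^{-1}M,\qquad \Phi_t(\gamma)=M_{tt}-R(\gamma)_{tt}.$$

**Theorem 8.** *Under Assumption 6, suppose that a fraction $\eta_t$ of each class of task $t$ is correctly labeled, where $\eta_t$ equals $1$ or has a limit in $(0,1)$. The system*
$$q=\Phi(\gamma),\qquad \gamma_t=r_t\Big(\eta_t+(1-\eta_t)\frac{q_t}{1+q_t}\Big) \tag{6}$$
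*has a unique solution $q\ge0$. Consider any tuning that satisfies Assumption 3, is nondegenerate on the target $t$, and has $(a_i,y_i)$ depending only on the task and the observed label (class 1, class 2 or none). Then*
$$\epsilon^t\ge\mathcal Q\Big(\frac12\sqrt{\frac{q_t}{\rho_1^t\rho_2^t}}\Big)-o(1). \tag{7}$$
*The following tuning satisfies Assumption 3 and attains (7) for all targets simultaneously:*
$$\Lambda^\star=(I+MD_r)^{-1}M,\qquad (a_i,y_i)=\begin{cases}(0,\ v_i)&i\text{ labeled},\\ \big((1+M_{t(i)t(i)})^{-1},\ 0\big)&i\text{ unlabeled}.\end{cases}$$

The optimal coupling and regularization require no search, and they do not depend on the labeled fractions. They may be replaced by consistent estimates, using the estimator of $M$ in [1]. Indeed, with probability tending to one, $f/\sqrt n$ is Lipschitz in the hyperparameters near this tuning. The replacement therefore changes only $o(n)$ decisions.

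For the comparison with the Bayes risk, let the rows of $[\mu^1,\dots,\mu^T]$ be independent $\mathcal N(0,M/p)$ vectors, with $M$ fixed and $M_{tt}>0$. Let the $v_i$ be independent uniform signs, and let the noise be standard Gaussian. Task $t$ has $\lfloor r_t^\ell p\rfloor$ labeled and $\lfloor r_t^up\rfloor$ unlabeled samples, with $r_t^\ell>0$. Write $q(r^\ell,r^u)$ for the corresponding solution of (6). After conditioning on the means and classes, Theorem 10 below and the Lipschitz property show that the tuned method has limiting error $\mathcal Q(\sqrt{q_t(r^\ell,r^u)})$.

**Proposition 9.** *In this model, every classifier of an unlabeled sample of task $t$ has error at least*
$$\mathcal Q\Big(\sqrt{q_t\big(r^\ell,\tfrac65r^u\big)}\Big)-o(1).$$

Thus 20% more unlabeled data, with no additional labels, compensates for the use of a quadratic program. This holds whatever the number of tasks, their correlations and their difficulty.

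## IV. Uncertain labeling

Divide each task into a fixed number of *cells*, whose sizes divided by $p$ have positive limits. To each cell $c$ attach a linear space $\mathcal Y_c\subset\mathbb R^c$ containing the constants. A tuning is *admissible* if, on every cell, $a$ is constant and $y$ belongs to $\mathcal Y_c$. For example, $\mathcal Y_c$ may be spanned by the constants and the annotator's probabilities $(d_{i1})_i$ and $(d_{i2})_i$ of [1]. We require the unlabeled set of a target to lie in one cell $c$, with all vectors of $\mathcal Y_c$ constant on that set.

On each cell, let $\tilde v$ be the orthogonal projection of $v$ onto $\mathcal Y_c$. Measure the remaining uncertainty by
$$\omega_i=\frac1{|c|}\sum_{j\in c}(v_j-\tilde v_j)^2\quad(i\in c),\qquad\text{and put}\quad \Psi_t(q)=r_t-\frac1p\sum_{i\in I_t}\frac{\omega_i}{1+\omega_iq_t}.$$

**Theorem 10.** *Under Assumption 6, suppose that $\|\tilde v\|_\infty$ is bounded and that $\liminf\frac1p\sum_{I_t}\tilde v_i^2>0$ for each $t$. Suppose also that, on each cell, $\omega$ is zero or has a positive limit. Then $q=\Phi(\Psi(q))$ has a unique solution $q\ge0$. With this $q$, (7) holds for every admissible nondegenerate tuning satisfying Assumption 3. The tuning*
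$$\Lambda=\Lambda^\star,\qquad a_i=\frac{\omega_i}{1+\omega_iM_{tt}},\qquad y_i=\frac{\tilde v_i}{1+\omega_iM_{tt}}\qquad(i\in I_t) \tag{8}$$
*satisfies Assumption 3 and attains the bound for all targets.*

Theorem 8 is the case of one cell per observed label in each task, with $\mathcal Y_c$ the constants.

In the setting of Theorem 8, the algorithm of [1] corresponds to one cell per task, with $\mathcal Y_c$ spanned by the indicators of the three observed labels. Then $\omega_i=1-\eta_t$, and the second equation of (6) becomes
$$\gamma_t=r_t\Big(1-\frac{1-\eta_t}{1+(1-\eta_t)q_t}\Big). \tag{9}$$
If all $\eta_t<1$, the substitution $f_i=\sqrt{a_i}f_i'$ turns (8) into a tuning with $a_i\equiv1$. So (9) gives the exact optimum of the original algorithm over symmetric couplings.

For $0<\eta_t<1$ and $q_t>0$, the right side of (9) is strictly smaller than its counterpart in (6). Since $\Phi_t$ is strictly increasing in $\gamma_t$, Lemma 11 shows that the resulting $q_t$ is strictly smaller too. Theorem 8 therefore strictly improves on every nondegenerate tuning of [1] that satisfies Assumption 3.

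## V. Limitations

Theorem 4 assumes a fixed convexity margin and does not describe the boundary of the convex region. The optimality results concern a fixed number of isotropic Gaussian tasks, each with a positive amount of label information. Proposition 9 concerns balanced classes with exact labels, and we do not claim that $6/5$ is the best constant. We report no experiments.

## VI. Concluding remarks

Asymptotically, the law of a score depends on the data through means, covariances and one projection of the sample itself. In the isotropic model, the optimal hyperparameters have separate roles. The coupling reflects the geometry and sizes of the tasks, while the weight of a sample reflects the uncertainty of its label. Finding an equally explicit rule for unequal covariances is a natural next step.

## Appendix A. Proof of Theorem 10

We use Theorem 4, which is proved independently in Appendix C.

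### A. The fixed point

For $x^1,\dots,x^T\in\mathbb R^p$, completing the square gives
$$\sum_{t,t'}R(\gamma)_{tt'}\langle x^t,x^{t'}\rangle=\sup_u\Big\{\sum_t\big(2\langle w^t,x^t\rangle-\gamma_t\|w^t\|^2\big)-\|u\|^2\Big\},\quad w=(M^{1/2}\otimes I_p)u. \tag{10}$$
Hence each $\Phi_t$ is concave and nondecreasing. Also $\Phi(0)=0$, $\partial\Phi_t/\partial\gamma_{t'}=R(\gamma)_{tt'}^2$ and $R(\gamma)_{tt}>0$. Each $\Psi_t$ is concave and nondecreasing, with $\Psi_t(0)=\frac1p\sum_{I_t}\tilde v_i^2$. So $H=\Phi\circ\Psi$ is bounded, concave and nondecreasing, and the entries of $H(0)$ are bounded away from zero.

**Lemma 11.** *The map $H$ has a unique fixed point $q\ge0$. If $0\le\kappa\le H(\kappa)$, then $\kappa\le q$.*

*Proof.* The iterates of $H$ from $0$ increase to a fixed point $q>0$. Suppose $\lambda=\min_tq_t/\kappa_t<1$. Then
$$q\ge H(\lambda\kappa)\ge\lambda H(\kappa)+(1-\lambda)H(0)>\lambda\kappa$$
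in every coordinate, which contradicts the definition of $\lambda$. Applying this comparison to two fixed points gives uniqueness. ∎

### B. The lower bound

Take an admissible tuning and put $\kappa_t=\beta_t^2/\sigma_t^2$. If $\sigma_t=0$, then $\beta_t=\langle\mu^t,\bar w^t\rangle=0$, and we put $\kappa_t=0$.

On each cell, the first term of $\bar g$ in (4) belongs to $\mathcal Y_c$. For every real $\lambda$, projecting orthogonally to these spaces gives
$$\begin{aligned}r_t-2\lambda e_t+\lambda^2\nu_t&=\frac1p\sum_{I_t}\big[(v_i-\lambda\bar g_i)^2+\lambda^2b_i^2\sigma_t^2\big]\\&\ge\frac1p\sum_{I_t}\big[\omega_i(1-\lambda b_i\beta_t)^2+\lambda^2b_i^2\sigma_t^2\big]\ge\frac1p\sum_{I_t}\frac{\omega_i}{1+\omega_i\kappa_t}.\end{aligned}$$
The last step minimizes each term over $\lambda b_i$. With $\gamma=\Psi(\kappa)>0$, this says $\gamma_t-2\lambda e_t+\lambda^2\nu_t\ge0$ for all $\lambda$. Hence $e_t^2\le\gamma_t\nu_t$.

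Fix $t$ and let $x=D_eR\,\mathbf e_t$. By (4) and (5), $\beta_t=x^\top M\mathbf e_t$ and $\sigma_t^2\ge x^\top(M+D_\gamma^{-1})x$. The Cauchy–Schwarz inequality yields
$$\kappa_t\le\big(M(M+D_\gamma^{-1})^{-1}M\big)_{tt}=\Phi_t(\gamma).$$
Thus $\kappa\le H(\kappa)$, and so $\kappa\le q$.

On the unlabeled set of a target, the two Gaussian laws of $f_i^\circ$ have standard deviation $b_i\sigma_t$. Their means differ by $b_i\beta_t/\sqrt{\rho_1^t\rho_2^t}$. By nondegeneracy and smoothing of indicators, Theorem 4 gives uniform approximation of distribution functions. The midpoint threshold is optimal, so
$$\epsilon^t=\mathcal Q\Big(\tfrac12\sqrt{\kappa_t/(\rho_1^t\rho_2^t)}\Big)+o(1).$$
This proves (7).

### C. Equality

Take the tuning (8), and put $\gamma=\Psi(q)$ and $\delta_i=M_{tt}-q_t$ for $i\in I_t$. Then
$$1-a_i\delta_i=\frac{1+\omega_iq_t}{1+\omega_iM_{tt}}>0,\qquad b_i=\frac{\omega_i}{1+\omega_iq_t},\qquad d=r-\gamma,\qquad R=R(\gamma).$$
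So (2) holds. The nonzero eigenvalues of $KD_b^2$ are those of the nonnegative matrix $H'(q)$, whose entries are $R_{tt'}^2\frac1p\sum_{I_{t'}}b_i^2$. Concavity gives $H'(q)q\le q-H(0)<q$. The spectral radius is therefore less than one, and the solution is stable.

We check that (4) and (5) are solved by
$$c_t=0,\qquad \beta_t=\sigma_t^2=q_t,\qquad \bar g_i=v_i-\frac{v_i-\tilde v_i}{1+\omega_iq_t}.$$
The first equation of (4) is immediate. The vector $\bar g$ is centered because $v-\tilde v$ sums to zero on each cell. Orthogonality gives $e=\gamma$. Moreover,
$$r_t-2e_t+\nu_t=\frac1p\sum_{I_t}\frac{\omega_i+\omega_i^2q_t}{(1+\omega_iq_t)^2}=r_t-\gamma_t,$$
so $\nu=\gamma$. The remaining equations follow from
$$RD_\gamma M=R(D_\gamma MD_\gamma+D_\gamma)R=M-R.$$
Thus $\kappa=q$. The tuning is nondegenerate, since $\omega$ is bounded below on the unlabeled set of a target. It remains to verify Assumption 3.

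### D. Convexity

We first show that, for $\gamma>0$,
$$x^\top(R(\gamma)\odot M)x\le\sum_t\frac{\Phi_t(\gamma)}{\gamma_t}x_t^2. \tag{11}$$
This is an instance of the classical trace form of Chebyshev's inequality. Put $B=D_\gamma^{1/2}MD_\gamma^{1/2}$, $\varphi(\lambda)=\lambda/(1+\lambda)$ and $X=\operatorname{diag}(x_t/\gamma_t)$. The left side of (11) is $\operatorname{tr}X\varphi(B)XB$, and the right side is $\operatorname{tr}X^2B\varphi(B)$. In an eigenbasis of $B$, right minus left equals
$$\tfrac12\sum_{k,l}X_{kl}^2(\lambda_k-\lambda_l)\big(\varphi(\lambda_k)-\varphi(\lambda_l)\big)\ge0.$$

Next, put $q'=(1-\lambda)q$, $\gamma'=\Psi(q')$, $d'=r-\gamma'$ and $b_i'=\omega_i/(1+\omega_iq'_t)$. The identity $e=\gamma$ of part C reads
$$\gamma_t=\frac1p\sum_{I_t}\frac{\tilde v_i^2}{1+\omega_iq_t}+\frac{q_t}p\sum_{I_t}b_iv_i^2,$$
and its first term is bounded away from zero. By continuity and concavity, a small fixed $\lambda>0$ therefore satisfies
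$$\frac{\Phi_t(\gamma')}{p\gamma_t'}\sum_{I_t}b_i'v_i^2\le1,\qquad \Phi(\gamma')\ge q'+\lambda H(0). \tag{12}$$

Let $f$ range over the image of the unit ball under $D_a^{1/2}$. Put $g=Pf$ and $x_t=\langle v^t,f^t\rangle/\sqrt p$, where superscripts denote restriction to a task. Let $Z^t$ be the noise matrix of task $t$. Since $\Lambda^\star=R(r)$, the form $f^\top Wf$ is (10) with $\gamma=r$, evaluated at the vectors $x_t\mu^t+Z^tg^t/\sqrt p$.

The Sudakov–Fernique inequality [14] states that, of two Gaussian processes with the same mean function, the one with larger mean square increments has the larger expected supremum. We also have
$$\|wg^\top-w'g'^\top\|_F^2\le\big\|\|g\|w-\|g'\|w'\big\|^2+\big\|\|w\|g-\|w'\|g'\big\|^2.$$
To bound $\mathbb E\sup_ff^\top Wf$, we may thus replace each $\langle w^t,Z^tg^t\rangle$ by $\|g^t\|\langle\xi^t,w^t\rangle+\|w^t\|\langle\chi^t,g^t\rangle$, with independent standard Gaussian vectors $\xi^t,\chi^t$.

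Split $r=\gamma'+d'$. The terms $2\|w^t\|\langle\chi^t,g^t\rangle/\sqrt p-d_t'\|w^t\|^2$ are at most $\langle\chi^t,g^t\rangle^2/(pd_t')$. If $d_t'=0$, then $f^t=0$ and these terms are absent. Apply (10) with $\gamma'$ to the other terms, and then (11). The supremum over $u$ is at most
$$\sum_t\Big[\frac{\Phi_t(\gamma')}{\gamma_t'}x_t^2+\frac{\langle\chi^t,g^t\rangle^2}{pd_t'}+R(\gamma')_{tt}\|f^t\|^2\Big]+o(1).$$
The error tends to zero in $L^1$ uniformly in $f$, because the vectors $\xi^t/\sqrt p$ are asymptotically orthonormal and orthogonal to the means.

The first two terms in the bracket are squares of linear forms in $f^t$. Use the squared norm $\sum_{I_t}f_i^2/b_i'$, omitting coordinates with $\omega_i=0$. The first form has norm at most $1$, by (12). The second has norm $1+o(1)$, and their inner product is $o(1)$. The two terms therefore sum to at most $\sum_{I_t}f_i^2/b_i'+o(1)$. Finally, (12) gives
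$$\frac1{b_i'}+R(\gamma')_{tt}=\frac1{a_i}+q_t'-\Phi_t(\gamma')\le\frac1{a_i}-\lambda H_t(0).$$
The nonzero $a_i$ are bounded below, so $\limsup\mathbb E\lambda_{\max}(D_a^{1/2}WD_a^{1/2})<1$. Since $\Lambda^\star\succeq0$, the square root of this eigenvalue is an $O(n^{-1/2})$-Lipschitz function of the noise. Gaussian concentration gives Assumption 3. ∎

## Appendix B. Proof of Proposition 9

We make one direction of the cavity argument of [5] rigorous. A weak side channel, a standard device (see [15]), takes the place of replica symmetry.

### A. Two elementary bounds

Let $1-F(x)$ be the minimum mean square error (MMSE) for a uniform sign observed in Gaussian noise at signal-to-noise ratio $x$. Since $\cosh y\le e^{y^2/2}$,
$$1-F(x)=e^{-x/2}\,\mathbb E\frac1{\cosh(\sqrt x\xi)}\ge\frac{e^{-x/2}}{\sqrt{1+x}}.$$
On $[0,5)$, the logarithm of $\sqrt{1+x}\,e^{-x/2}/(1-x/5)$ has derivative $\frac{(x-1)(x-2)}{2(1+x)(5-x)}$. It vanishes at $0$, and it is positive at $2$ because $5>\sqrt3\,e$. So $\sqrt{1+x}\,e^{-x/2}\ge1-x/5$ for all $x\ge0$, which gives
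$$F(x)\le\frac65\,\frac x{1+x}. \tag{13}$$

Next, let $X$ be a random vector with $\|X\|\le C$, let $X'$ be an independent copy, and let $z$ be an independent standard Gaussian vector. Gaussian integration and a second order expansion give
$$\chi^2\big(\operatorname{Law}(X+z)\,\big\|\,\mathcal N(\mathbb EX,I)\big)=\mathbb Ee^{\langle X-\mathbb EX,X'-\mathbb EX\rangle}-1\le e^{4C^2}\|\operatorname{Cov}X\|_F^2. \tag{14}$$

### B. The side channel

Put $U=[\mu^1,\dots,\mu^T]$ and $\Theta=(U,v/\sqrt p)$. Reveal in addition $Y=\sqrt\lambda\,\Theta+Z'$, with independent standard Gaussian noise and $\lambda\le\sqrt p$. This can only reduce the Bayes risk. Let $\mathcal F$ denote all the observations.

For one unlabeled $i$ in each task that has such samples, let $\mathcal F_i$ omit $x_i$ and the coordinate of $Y$ that observes $v_i$. Let $\mathcal F'$ omit the first row of the data matrix and the coordinates of $Y$ that observe the first row of $U$. In each case, replacing the omitted coordinates of $Y$ by pure noise costs $o(1)$ in total variation, because $\lambda/p\to0$.

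In a vector Gaussian channel, the derivative of the MMSE in $\lambda$ is minus the expected squared Frobenius norm of the posterior covariance [16]. Apply this, conditionally on the retained data, to the part of $\Theta$ still observed in each reduced experiment. Integrate over $[0,\sqrt p]$ and use $\mathbb E\|\Theta\|^2=O(1)$. We obtain a single $\lambda$ for which
$$\mathbb E\|\operatorname{Cov}(U\mid\mathcal F_i)\|_F^2\to0,\qquad \mathbb E\|\operatorname{Cov}(v/\sqrt p\mid\mathcal F')\|_F^2\to0. \tag{15}$$
Put $\kappa_t=\mathbb E\|\mathbb E[\mu^t\mid\mathcal F]\|^2$.

### C. The two cavity inequalities

Let $\hat\mu=\mathbb E[\mu^t\mid\mathcal F_i]$, so that $\mathbb E\|\hat\mu\|^2\le\kappa_t$. Apply (14) conditionally on $(\mathcal F_i,v_i)$. The required truncation of $\mu^t$ is negligible, since $\|\mu^t\|$ exceeds a large constant with exponentially small probability. By (15), we may replace $x_i$ by $v_i\hat\mu+z_i$ at a cost $o(1)$ in total variation.

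The function $\mathcal Q(\sqrt x)$ is convex and decreasing, and $x/(1+x)$ is concave and increasing. Jensen's inequality and (13) give
$$\text{Bayes error}\ge\mathcal Q(\sqrt{\kappa_t})-o(1),\qquad \mathbb E\big(\mathbb E[v_i\mid\mathcal F]\big)^2\le\frac65\frac{\kappa_t}{1+\kappa_t}+o(1). \tag{16}$$

Now let $\vartheta\sim\mathcal N(0,M)$ be $\sqrt p$ times the first row of $U$. It is independent of $(v,\mathcal F')$. The first data row is $(\vartheta_tv^t/\sqrt p)_t$ plus noise. Apply (14) conditionally on $(\vartheta,\mathcal F')$, with $\vartheta$ in an arbitrarily large ball. By (15), we may replace $v$ in this row by $\mathbb E[v\mid\mathcal F']$ at a cost $o(1)$ in total variation. This changes the MMSE of $\vartheta$ by $o(1)$, since its fourth moments are bounded.

In the new experiment the posterior covariance is $R(\hat\gamma)$, with $\hat\gamma_t=\|\mathbb E[v^t\mid\mathcal F']\|^2/p$. By exchangeability of the rows and concavity of $\Phi$,
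$$\kappa=\mathbb E\Phi(\hat\gamma)+o(1)\le\Phi(\mathbb E\hat\gamma)+o(1).$$
By (16) and $\mathcal F'\subset\mathcal F$, we have $\mathbb E\hat\gamma_t\le r_t^\ell+\frac65r_t^u\kappa_t/(1+\kappa_t)+o(1)$. Lemma 11 shows that every limit point of $\kappa$ is at most $q(r^\ell,\frac65r^u)$. The first inequality of (16) concludes the proof. ∎

## Appendix C. Proof of Theorem 4

We first isolate the effect of one sample. We then compute the mean, prove the central limit theorem, and solve the deterministic equations.

### A. Preliminaries

Put $\varepsilon=N^{-1/2}$ and $A=D_a$. For deterministic $x$, write $X\prec x$ or $X=O_\prec(x)$ if $\|X\|_{L^k}\le C_{k,\tau}n^\tau x$ for all $k$ and $\tau>0$. Vectors and matrices are measured in the Euclidean and operator norms unless stated otherwise. These bounds are preserved by products, conditional expectations and maxima over polynomially many indices.

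Let $\Gamma=|\Lambda|^{1/2}\otimes I_p$ and $J=\operatorname{sign}(\Lambda)\otimes I_p$. Let $Z$ have columns $\zeta_j=\Gamma(\mathbf e_{t(j)}\otimes z_j)/\sqrt p$, and define $\bar\Xi$ in the same way from the $\mu_j$. With $\Xi=\bar\Xi+ZP$, we have $W=\Xi^\top J\Xi$.

The columns of $\bar\Xi$ have norm $O(n^{-1/2})$. The matrices $S_j=\mathbb E\zeta_j\zeta_j^\top=\Gamma C_j\Gamma$ satisfy $\|S_j\|=O(1/n)$ and $\|S_j\|_*=O(1)$. Conditionally on any $x$ and $B$ independent of $\zeta_j$, Assumption 1 gives
$$x^\top\zeta_j\prec\frac{\|x\|}{\sqrt n},\qquad \zeta_j^\top B\zeta_j-\operatorname{tr}S_jB\prec\min\Big(\frac{\|B\|_F}n,\frac{\|B\|}{\sqrt n}\Big). \tag{17}$$
In particular $\zeta_j\prec1$. Since $\|\sum_jS_j\|=O(1)$, truncation at $\|\zeta_j\|\le n^\tau$ and the matrix Chernoff bound [17] give $Z\prec1$.

For a *source* $(y,u)$, consider the system
$$f=y+A\Xi^\top w,\qquad w=u+J\Xi f. \tag{18}$$
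The scores correspond to $u=0$. Put
$$G=A^{1/2}(I-A^{1/2}WA^{1/2})^{-1}A^{1/2},\qquad Q=J+J\Xi G\Xi^\top J.$$
Then $f=(I+GW)(y+A\Xi^\top u)$, so the solution operator of (18) has norm $O_\prec(1)$. For the source $(y,Jx)$, we have $w=Q(x+\Xi y)$.

In $G$ and its analogues below, we raise eigenvalues smaller than $1/(2L)$ to that value before inverting. All quantities then have polynomially bounded moments. The algebraic identities hold outside events of probability $O(n^{-k})$ for every $k$, and these events contribute negligibly to all estimates.

Unless stated otherwise, the source is deterministic and satisfies
$$|(y,u)|:=\|y\|_\infty+\|u\|/\sqrt n\prec1.$$
Put $g=Pf$ and $\theta=Z^\top w$.

### B. Leaving one sample out

A superscript $(j)$ means that $\zeta_j$ is set to zero. Put $\pi_j=P\mathbf e_j$ and $h_j=\zeta_j^\top w^{(j)}$. Then $h_j\prec1$ and $\mathbb Eh_j=0$. We have $\Xi=\Xi^{(j)}+\zeta_j\pi_j^\top$ and $\|\pi_j-\mathbf e_j\|\le\varepsilon$. Consequently,
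$$\Xi^{(j)}=\Xi(I-\mathbf e_j\mathbf e_j^\top)+O_\prec(\varepsilon),\qquad \Xi\mathbf e_j=\zeta_j+O_\prec(\varepsilon),\qquad \chi_j:=\Xi^{(j)}A\pi_j\prec\varepsilon.$$
Principal submatrices inherit the margin in Assumption 3, so the $(j)$-system has margin at least $1/(2L)$.

Let $\delta_j'=\zeta_j^\top Q^{(j)}\zeta_j$. The scalar Schur complement at index $j$ of $I-A^{1/2}WA^{1/2}$ is at least $1/L$. By the preceding display, it equals $1-a_j\delta_j'+O_\prec(\varepsilon)$. Thus
$$1-a_j\delta_j'\ge1/L-O_\prec(\varepsilon). \tag{19}$$

Substitution in (18) gives two exact facts.

- **(a)** $(f,w)$ solves the $(j)$-system with source $(y+A\pi_j\theta_j,\ u+J\zeta_jg_j)$.
- **(b)** $(f^{(j)},w^{(j)})$ solves (18) with source $(y-A\pi_jh_j,\ u-J\zeta_jg_j^{(j)})$.

By (a),
$$w-w^{(j)}=Q^{(j)}(\zeta_jg_j+\chi_j\theta_j),\qquad g_j-g_j^{(j)}=\pi_j^\top A\pi_j\,\theta_j+\chi_j^\top(w-w^{(j)}).$$
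Therefore
$$\theta_j=h_j+\delta_j'g_j+O_\prec(\varepsilon)\theta_j,\qquad g_j=g_j^{(j)}+a_j\theta_j+O_\prec(\varepsilon)(|g_j|+|\theta_j|). \tag{20}$$

We claim that $g_j^{(j)}\prec1$. Let $t=t(j)$. Since $\theta_j^{(j)}=0$ and $f^{(j)}=y+A\bar\Xi^\top w^{(j)}+AP\theta^{(j)}$, it suffices to show that $\theta^{(j)}$ restricted to $I_t$ has norm $O_\prec(\sqrt{n^t})$.

Let $(f^{[t]},w^{[t]})$ solve (18) with task $t$ deleted, and extend $f^{[t]}$ by zero. This pair is independent of task $t$. It solves the $(j)$-system if $y$ is replaced on $I_t$ by $-A\Xi^{(j)\top}w^{[t]}$, whose entries there are $O_\prec(1)$ by (17). Hence $w^{(j)}-w^{[t]}\prec\sqrt{n^t}$. The claim follows from $Z\prec1$ and from $\zeta_l^\top w^{[t]}\prec1$ for $l\in I_t$.

Solving (20) with the help of (19) now gives
$$g_j,\ \theta_j,\ f_j\prec1,\qquad w-w^{(j)}=Q^{(j)}\zeta_jg_j+O_\prec(\varepsilon). \tag{21}$$

### C. Concentration

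If $X^{(j)}$ does not depend on $\zeta_j$, then for $k\ge2$,
$$\|X-\mathbb EX\|_{L^k}\le C_k\Big\|\Big(\sum_j|X-X^{(j)}|^2\Big)^{1/2}\Big\|_{L^k}. \tag{22}$$
Indeed, the martingale differences of $X$ are $(\mathbb E_{\le j}-\mathbb E_{<j})(X-X^{(j)})$, where the subscripts indicate the samples conditioned on. Apply Burkholder's square function inequality [18], followed by Stein's inequality [19],
$$\Big\|\Big(\sum_j|\mathbb E_{\le j}Y_j|^2\Big)^{1/2}\Big\|_{L^k}\le C_k\Big\|\Big(\sum_j|Y_j|^2\Big)^{1/2}\Big\|_{L^k}.$$

By (b), the matrices with columns $f-f^{(j)}$ and $w-w^{(j)}$ are obtained by applying the solution operator to $(APD_h,\ JZ\operatorname{diag}(g_j^{(j)}))$. Their operator norms are thus $O_\prec(1)$. The same holds for the matrix with columns $\theta-\theta^{(j)}=Z^\top(w-w^{(j)})+h_j\mathbf e_j$. For deterministic $x$, (22) yields
$$x^\top(f-\mathbb Ef),\quad x^\top(w-\mathbb Ew),\quad x^\top(\theta-\mathbb E\theta)\ \prec\|x\|. \tag{23}$$

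Now let $c$ be deterministic with $\|c\|_\infty\prec1/n$. The $j$-th difference of $g^\top D_cg$ is $2(D_cg)^\top(g-g^{(j)})+O_\prec(1/n)$, and $D_cg\prec n^{-1/2}$. The same argument gives
$$\sum_jc_j(g_j^2-\mathbb Eg_j^2)\prec n^{-1/2}. \tag{24}$$

Applying (23) to the sources $(0,\sqrt nJx')$ gives $x^\top(Q-\mathbb EQ)x'\prec n^{-1/2}$ for unit vectors $x,x'$. By (b), $Q-Q^{(j)}$ has rank at most two. For deterministic $B$, a singular value decomposition then gives
$$\operatorname{tr}B(Q^{(j)}-\mathbb EQ)\prec\|B\|_*/\sqrt n+\|B\|. \tag{25}$$

Set $\hat\delta_j=\operatorname{tr}S_j\mathbb EQ$. By (17) and (25), $\delta_j'=\hat\delta_j+O_\prec(\varepsilon)$. By (19), $1-a_j\hat\delta_j\ge1/(2L)$ for large $n$. Put $\hat b_j=a_j/(1-a_j\hat\delta_j)$.

By (23), the entries of $\bar\Xi^\top w$ and the task means of $f$ and $\theta$ fluctuate by $O_\prec(\varepsilon)$. Hence $f_j-\mathbb Ef_j$ and $g_j-\mathbb Eg_j$ both equal $a_j(\theta_j-\mathbb E\theta_j)+O_\prec(\varepsilon)$. Combining this with (20), we obtain, up to errors $O_\prec(\varepsilon)$,
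$$f_j=\mathbb Ef_j+\hat b_jh_j,\qquad g_j=\mathbb Eg_j+\hat b_jh_j,\qquad \mathbb E\theta_j=\hat\delta_j\mathbb Eg_j. \tag{26}$$

### D. The mean and the deterministic equivalent

Let $\mathbb E_j$ integrate over $\zeta_j$ only. Put $\Delta_j=\zeta_jg_j-\mathbb E_j[\zeta_jg_j]$ and $\hat S=\sum_j\hat b_jS_j$. Since $\|\mathbb E_j[\zeta_jX]\|^2\le\|S_j\|\,\mathbb E_jX^2$, equations (21) and (26) give
$$\mathbb E_j[\zeta_jg_j]=\hat b_jS_jw+O_\prec(\varepsilon/\sqrt n).$$
Also $\bar\Xi(f-\mathbb Ef)\prec\|\bar\Xi\|_F=O(1)$, by (23) applied to each row. Thus (18) becomes
$$(I-J\hat S)w=u+J\bar\Xi\,\mathbb Ef+J\sum_j\Delta_j+O_\prec(\varepsilon\sqrt n). \tag{27}$$

Define linear maps $\mathcal R(y,u)=(\mathbb Ef,\mathbb Ew)$ and
$$\mathcal L(x,x')=\big(x-APD_{\hat\delta}Px-A\bar\Xi^\top x',\ \ (I-J\hat S)x'-J\bar\Xi x\big).$$
We use the operator norm induced by $|\cdot|$. Equation (21) gives $\mathcal R\prec1$. Equation (26) and the expectation of (27) give $\mathcal L\mathcal R=I+O_\prec(\varepsilon)$. Hence $\mathcal L$ is invertible, and
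$$\mathcal L^{-1}=\mathcal R+O_\prec(\varepsilon)\prec1. \tag{28}$$

We next show that $(I-J\hat S)^{-1}\prec1$. Take $\|x\|=\sqrt n$, and put $\lambda=\|(I-J\hat S)x\|/\sqrt n$ and $\ell=-\bar\Xi^\top x$. Then $\|\ell\|_\infty=O(1)$. Applying (28) to $\mathcal L(0,x)$ gives
$$|\mathcal R(A\ell,0)-(0,x)|\prec\varepsilon+\lambda.$$
For the source $(A\ell,0)$ we have $f=G\ell$, and $G\succeq A/(1+L\|W\|)$. The first component therefore gives
$$\|A\ell\|^2\le L\,\ell^\top A\ell\prec\ell^\top\mathbb E[G]\ell\prec n(\varepsilon+\lambda).$$
The second component of $\mathcal R(A\ell,0)$ has norm $O_\prec(\|A\ell\|)$. It follows that $1\prec\sqrt{\varepsilon+\lambda}+\varepsilon+\lambda$. Since $\varepsilon\le n^{-1/(2L)}$, this forces $1/\lambda\prec1$, as claimed.

Put $\hat Q=(I-J\hat S)^{-1}J$, a symmetric matrix. The expectation of (27), for the sources $(0,\sqrt nJx)$ with $\|x\|=1$, gives
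$$\mathbb EQ=\hat Q+\hat Q\bar\Xi\,\mathbb E[A\Xi^\top Q]+O_\prec(\varepsilon).$$
The middle term has Frobenius norm $O_\prec(1)$. Together with (25), this yields
$$\operatorname{tr}B(Q^{(j)}-\hat Q)\prec\varepsilon\|B\|_*+\|B\|_F,\qquad \hat\delta_j=\operatorname{tr}S_j\hat Q+O_\prec(\varepsilon). \tag{29}$$

### E. The fluctuations

Put $\hat K_{ij}=\operatorname{tr}(S_i\hat QS_j\hat Q)\prec1/n$, $\hat\nu_j=\mathbb Eg_j^2$ and $\hat s_i^2=(\hat K\hat\nu)_i$. For $i\in\mathcal I=\{i_1,\dots,i_k\}$, let $\zeta_i'$ be an independent copy of $\zeta_i$, and put $V_i=\zeta_i'^\top(w-\mathbb Ew)$. By (27) and (17),
$$V_i=\sum_j\zeta_i'^\top\hat Q\Delta_j+O_\prec(\varepsilon).$$

We use Stein's method. Let $\varphi(V)\prec1$ have bounded first and second derivatives in $V$. It may also depend on $\zeta'$ and on other variables independent of the data. Define $V^{(j)}$ by replacing $w$ with $w^{(j)}$, keeping $\mathbb Ew$ unchanged.

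Since $\mathbb E_j\Delta_j=0$, we may subtract $\varphi(V^{(j)})$ from $\varphi(V)$ in the $j$-th term of $\mathbb E[V_i\varphi(V)]$. Both $\zeta_i'^\top\hat Q\Delta_j$ and $V-V^{(j)}$ are $O_\prec(n^{-1/2})$. A Taylor expansion therefore gives
$$\mathbb E[V_i\varphi]=\sum_{l\in\mathcal I}\mathbb E\big[\zeta_i'^\top B\zeta_l'\,\partial_l\varphi\big]+O_\prec(\varepsilon),\qquad B=\hat Q\sum_j\Delta_j(w-w^{(j)})^\top.$$
The operator bound of part C gives $\|B\|_F\prec\sqrt n$. By (17),
$$\zeta_i'^\top B\zeta_l'=\mathbf 1_{i=l}\operatorname{tr}S_iB+O_\prec(n^{-1/2}).$$
Now use $\Delta_j=\zeta_jg_j+O_\prec(n^{-1/2})$ and (21), then (17) and (29), and finally (24). Up to errors $O_\prec(\varepsilon)$,
$$\operatorname{tr}S_iB=\sum_jg_j^2\,\zeta_j^\top Q^{(j)}S_i\hat Q\zeta_j=\sum_j\hat K_{ij}g_j^2=\hat s_i^2.$$
We have proved that
$$\mathbb E[V_i\varphi]=\hat s_i^2\,\mathbb E[\partial_i\varphi]+O_\prec(\varepsilon). \tag{30}$$

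Put $V(\lambda)=\sqrt\lambda\,V+\sqrt{1-\lambda}\,(\hat s_i\xi_i)_i$. Let $\tilde\psi(\zeta',\cdot)$ have bounded derivatives of orders one to three. By (30) and Gaussian integration by parts,
$$\frac d{d\lambda}\mathbb E\tilde\psi(\zeta',V(\lambda))\prec\frac\varepsilon{\sqrt\lambda}.$$
Integrating over $[0,1]$, we may replace $V$ by $(\hat s_i\xi_i)_i$, jointly with $\zeta'$, at a cost $O_\prec(\varepsilon)$.

Let $w'$ be the solution obtained by replacing $\zeta_i$ with $\zeta_i'$ for all $i\in\mathcal I$. Applying (21) one replacement at a time gives $w'-w^{(i)}\prec1$. This difference is independent of $\zeta_i$, so $h_i=\zeta_i^\top w'+O_\prec(n^{-1/2})$. Moreover, $(\zeta_i^\top w')_{i\in\mathcal I}$ has the law of $(\zeta_i'^\top w)_{i\in\mathcal I}$. By (26), the bound of Theorem 4 holds with $f_i^\circ$ replaced by
$$\mathbb Ef_i+\hat b_i\big(\zeta_i^\top\mathbb Ew+\hat s_i\xi_i\big). \tag{31}$$
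Taking $\varphi=V_i$ in (30), and using $\mathbb E[V_i\mid\zeta']=0$, also gives
$$\hat\nu_i=(\mathbb Eg_i)^2+\hat b_i^2\big(\langle\mathbb Ew,S_i\mathbb Ew\rangle+(\hat K\hat\nu)_i\big)+O_\prec(\varepsilon). \tag{32}$$

### F. The stable solution

The quantities $\hat\delta$, $\hat b$ and $\hat K$ do not depend on the source. Choose $x$ with $Px=x$ and $1\le|x_i|\le2$, and use the source $\mathcal L(x,0)$. By (28), $\mathbb Eg_i=x_i+O_\prec(\varepsilon)$. For large $n$, (32) then provides a vector $\nu^0\ge0$ such that
$$\|\nu^0\|_\infty\prec1,\qquad \nu^0\ge\tfrac12\mathbf 1+D_{\hat b}^2\hat K\nu^0. \tag{33}$$
Since $\hat K$ has nonnegative entries, iteration gives $\sum_{l\ge0}(D_{\hat b}^2\hat K)^l\mathbf 1\le2\nu^0$. Thus $I-D_{\hat b}^2\hat K$ and $I-\hat KD_{\hat b}^2$ have inverses of norm $O_\prec(1)$ on $\ell^\infty$.

*Existence.* Put $\bar Q(\delta)=(I-J\sum_jb_jS_j)^{-1}J$ and $\mathcal T(\delta)_i=\operatorname{tr}S_i\bar Q(\delta)$. Since $\mathcal A=\Gamma\bar Q\Gamma$, equation (2) reads $\delta=\mathcal T(\delta)$.

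On the $\ell^\infty$ ball of radius $\sqrt\varepsilon$ around $\hat\delta$, the resolvent identity bounds $\bar Q$, $\mathcal T$ and their first two derivatives by $O_\prec(1)$. Also $\mathcal T'(\hat\delta)=\hat KD_{\hat b}^2$. By (29), the map
$$\delta\mapsto\delta+(I-\hat KD_{\hat b}^2)^{-1}(\mathcal T(\delta)-\delta)$$
is a contraction of this ball for large $n$. Its fixed point solves (2), and $\|\delta-\hat\delta\|_\infty\prec\varepsilon$. Hence $b_i-\hat b_i\prec\varepsilon$ and $K_{ij}-\hat K_{ij}\prec\varepsilon/n$. Inequality (33) persists for $(b,K)$, with $1/4$ in place of $1/2$. So $D_b^2K$ has spectral radius less than one, and the solution is stable.

*Uniqueness.* Let $\delta$ and $\delta^*$ be two stable solutions. The resolvent identity gives
$$\delta_i-\delta_i^*=\sum_j\operatorname{tr}(C_i\mathcal AC_j\mathcal A^*)\,b_jb_j^*(\delta_j-\delta_j^*),$$
where stars refer to the second solution. Each trace is at most $(K_{ij}K^*_{ij})^{1/2}$ in absolute value. The vector with entries $x_i=(b_ib_i^*)^{1/2}|\delta_i-\delta_i^*|$ therefore satisfies
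$$0\le x\le\tfrac12\big(D_bKD_b+D_{b^*}K^*D_{b^*}\big)x.$$
Stability forces $x=0$. Then $b=b^*$, and so $\delta=\delta^*$.

*Identification.* Replacing $\hat\delta$ by $\delta$ changes $\mathcal L$ by $O_\prec(\varepsilon)$, so (28) remains true. Eliminating the second component shows that $I-A\bar W$ is invertible and that the new map sends $(m,\bar Q\bar\Xi m)$ to $(y,0)$. For the source $(y,0)$, it follows that
$$\|\mathbb Ef-m\|_\infty\prec\varepsilon,\qquad \mathbb Ew-\bar Q\bar\Xi m\prec\varepsilon\sqrt n,\qquad \zeta_i^\top\bar Q\bar\Xi m=\langle\bar w^{t(i)},z_i\rangle.$$
Stability gives (3) a unique solution, which is nonnegative. Equation (32) and the inverse bounds above yield $s_i^2-\hat s_i^2\prec\varepsilon$.

Finally, the expectation of $\psi$ is Lipschitz in the variances of the Gaussian terms, because the second derivatives of $\psi$ are bounded. Replacing (31) by $f_i^\circ$ thus costs $O_\prec(\varepsilon)$. ∎

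## References

[1] V. Léger and R. Couillet, "A large dimensional analysis of multi-task semi-supervised learning," arXiv:2402.13646, 2024.

[2] X. Mai and R. Couillet, "Consistent semi-supervised graph regularization for high dimensional data," *J. Mach. Learn. Res.*, 2021.

[3] M. Tiomoko, H. Tiomoko Ali and R. Couillet, "Deciphering and optimizing multi-task learning: a random matrix approach," *ICLR*, 2021.

[4] M. Lelarge and L. Miolane, "Asymptotic Bayes risk for Gaussian mixture in a semi-supervised setting," arXiv:1907.03792, 2019.

[5] M.-T. Nguyen and R. Couillet, "Asymptotic Bayes risk of semi-supervised multitask learning on Gaussian mixture," *AISTATS*, 2023.

[6] V. Léger and R. Couillet, "Asymptotic Bayes risk of semi-supervised learning with uncertain labeling," arXiv:2403.17767, 2024.

[7] S. Rangan and A. K. Fletcher, "Iterative estimation of constrained rank-one matrices in noise," *ISIT*, 2012.

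[8] X. Mai and Z. Liao, "The breakdown of Gaussian universality in classification of high-dimensional linear factor mixtures," *ICLR*, 2025.

[9] C. Yaakoubi, C. Louart, M. Tiomoko and Z. Liao, "Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization," arXiv:2604.03146, 2026.

[10] N. El Karoui, D. Bean, P. Bickel, C. Lim and B. Yu, "On robust regression with high-dimensional predictors," *PNAS*, 2013.

[11] C. Louart and R. Couillet, "Concentration of measure and large random matrices with an application to sample covariance matrices," arXiv:1805.08295, 2018.

[12] Z. Fan, R. Ma, E. Paquette and Z. Wang, "Anisotropic local law for non-separable sample covariance matrices," arXiv:2602.17960, 2026.

[13] R. Adamczak, "A note on the Hanson–Wright inequality for random vectors with dependencies," *Electron. Commun. Probab.*, 2015.

[14] R. Adler and J. Taylor, *Random Fields and Geometry*, Springer, 2007, Section 2.2.

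[15] G. Reeves, "Information-theoretic limits for the matrix tensor product," arXiv:2005.11273, 2020.

[16] M. Payaró and D. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, 2009.

[17] J. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[18] D. Burkholder, "Distribution function inequalities for martingales," *Ann. Probab.*, 1973.

[19] E. M. Stein, *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*, Princeton University Press, 1970.
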